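# Continuous Profit Maximization: A Short Proof of the Pruned Double Greedy Guarantee

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guo and Wu maximize a dr-submodular profit function on an integer box by pruning the box and then running randomized double greedy. Their main guarantee is a $(1/2)$-approximation whenever the values at the two corners of the pruned box have a non-negative sum. We give a short, self-contained proof. Double greedy always chooses between two boxes that are translates of each other, so their maxima can be compared directly. This removes the auxiliary sequence of modified optimal solutions used in earlier analyses, together with the cases for its position. One concentration bound then gives the $(1/2-\varepsilon)$ guarantee under reverse sampling. The printed form of that sampled guarantee needs two corrections, and we show by examples that it is false if either is omitted.

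## I. Introduction

A company advertising in an online social network pays for marketing actions and gains from the users who adopt its product. Influence maximization [2] considers only the gain, while profit maximization [3] subtracts the expense. Guo and Wu [1] allow several actions, each bought in integer amounts, and call the resulting problem continuous profit maximization under general marketing strategies (CPM-MS). Its objective has diminishing returns, but it can decrease and can be negative.

Their main guarantee, [1, Theorem 5], says that pruning followed by double greedy earns half the optimum in expectation, provided the corner values of the pruned box have a non-negative sum. Its proof uses three lemmas on pruning and a fourth lemma on double greedy, whose proof is omitted there as complicated. Three tail estimates then lead to the sampled version, [1, Theorem 6].

We prove the first theorem at full strength, for every dr-submodular function, as Theorem 1. The main observation is that the two boxes available to a greedy step cover the current box and differ by a unit translation. Diminishing returns bounds the effect of this translation at every point, and therefore bounds the difference between the two maxima. Pruning needs only the fact that a maximizer has no better neighbor. The whole argument consists of Lemmas 2 and 3.

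Theorem 2 is the sampled version, with two corrections:

1. The pilot sample size in [1, (16)] has a square root that must be removed.
2. For a single run of double greedy, the bound holds in expectation over the algorithm's coins. To obtain it with high probability over all the randomness, we repeat the last step on the same sample.

The only outside result used in proving the two theorems is Hoeffding's inequality.

**Organization:** Sec. II reviews earlier proofs. Sec. III defines the problem, and Sec. IV establishes diminishing returns. Sec. V proves the main theorem, and Sec. VI treats sampling. Sec. VII gives the two counterexamples, and Sec. VIII concludes.

## II. Related Work

**Influence Maximization:** The triggering model and general marketing strategies are due to Kempe *et al.* [2]. Borgs *et al.* [4] introduced reverse influence sampling. The lattice estimator used below comes from Chen *et al.* [5].

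**Profit Maximization:** Tang *et al.* [3] combined iterative pruning with double greedy for set functions, and Guo and Wu [1] carried this to the lattice. Pruning by the signs of extreme marginal gains is older; see Goldengorin [6]. Our Lemma 3 is this familiar exchange argument, applied once, without first proving that the bounds stay ordered.

**(Dr-)submodular Maximization:** Randomized double greedy is due to Buchbinder *et al.* [7]. Their analysis fixes an optimum $O$ and follows the hybrid $(O\cup X)\cap Y$ as the algorithm's sets $X$ and $Y$ approach each other. Compact versions of this argument appear in [8] and [9, Sec. 3]. The latter also proves a related inequality for the multilinear extension, used for a different algorithm.

Soma and Yoshida [10] follow the lattice hybrid $(\mathbf o\vee\mathbf x)\wedge\mathbf y$ and distinguish three positions for it. Gu *et al.* [11] use the same hybrid for longer steps, with further cases. One can also reduce the lattice problem to sets [10], [12] and then invoke [7].

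We keep two ingredients of [7]: the weights $1,1,2$ in the potential, and the final completion of a square. Our change is to replace the hybrid by the maximum over the current box and to control that maximum by translation. We are not aware of an earlier analysis in this form. It needs no reduction to sets, and it applies unchanged to longer steps (Remark 1).

## III. Problem Formulation

### A. Influence Model and Realization

Let $G=(V,E)$ be a directed graph with $n$ nodes. Each node $v$ independently draws a set $T_v$ of its in-neighbors from a given distribution. The *realization* is the subgraph with edges $(u,v)$ for $u\in T_v$. A seed set activates exactly the nodes it can reach in the realization.

### B. Problem Definition

Write $\preceq$ for the coordinatewise order on $\mathbb Z_+^d$, and let $[\mathbf x,\mathbf y]=\{\mathbf z:\mathbf x\preceq\mathbf z\preceq\mathbf y\}$. Put $f(\mathbf e_i\mid\mathbf x)=f(\mathbf x+\mathbf e_i)-f(\mathbf x)$, where $\mathbf e_i$ is the $i$-th unit vector. A function $f$ is *dr-submodular* if $f(\mathbf e_i\mid\mathbf x)$ is non-increasing in $\mathbf x$ for every $i$.

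Under a marketing vector $\mathbf x$, each node $u$ independently becomes a seed with probability $h_u(\mathbf x)$. As in [1], each $h_u$ is non-decreasing and dr-submodular. Let $\mu(\mathbf x)$ be the expected number of activated nodes, and let $c(\mathbf x)=\sum_i c_i\mathbf x(i)$ be the cost.

**Problem 1 (CPM-MS).** Given $\mathbf b\in\mathbb Z_+^d$, maximize $f=\mu-c$ over $[\mathbf 0,\mathbf b]$.

We write $\mathrm{OPT}$ for the maximum value.

## IV. Properties of CPM-MS

A random *RR-set* $R$ consists of the nodes that reach a uniformly chosen root in a random realization. The root is activated exactly when $R$ contains a seed. Given $R$, this has probability
$$\rho(R,\mathbf x)=1-\prod_{u\in R}(1-h_u(\mathbf x)).$$
Hence $\mu(\mathbf x)=n\,\mathbb E\rho(R,\mathbf x)$. For independent RR-sets $R_1,\dots,R_\theta$, an unbiased estimator of $f$ is
$$\hat f(\mathbf x)=\frac n\theta\sum_{j=1}^{\theta}\rho(R_j,\mathbf x)-c(\mathbf x).$$

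**Lemma 1.** *The function $f$ and every estimator $\hat f$ are dr-submodular.*

*Proof.* Fix $i$ and put $D\varphi(\mathbf x)=\varphi(\mathbf x)-\varphi(\mathbf x+\mathbf e_i)$. Consider the functions $\varphi$ for which both $\varphi$ and $D\varphi$ are non-negative and non-increasing. They include every $1-h_u$. They are closed under products, because
$$D(\varphi\psi)(\mathbf x)=D\varphi(\mathbf x)\,\psi(\mathbf x)+\varphi(\mathbf x+\mathbf e_i)\,D\psi(\mathbf x).$$
Thus $\rho(R,\cdot)$ is dr-submodular. Averaging, positive scaling and subtracting a linear function preserve this property. ∎

## V. Algorithms Design

In this section $f$ is any real-valued dr-submodular function on $[\mathbf 0,\mathbf b]$. The algorithms are those of [1].

### A. Lattice-based Double Greedy

Write $a_+=\max\{a,0\}$.

> **Algorithm 1.** Start with $[\mathbf x,\mathbf y]=[\mathbf s,\mathbf t]$. While $\mathbf x\ne\mathbf y$:
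>
> 1. Take the first $i$ with $\mathbf x(i)<\mathbf y(i)$.
> 2. Set $\alpha=f(\mathbf x+\mathbf e_i)-f(\mathbf x)$ and $\beta=f(\mathbf y-\mathbf e_i)-f(\mathbf y)$.
> 3. Set $p=\alpha_+/(\alpha_++\beta_+)$, with $p=1$ if the denominator is zero.
> 4. With probability $p$, add $\mathbf e_i$ to $\mathbf x$. Otherwise subtract $\mathbf e_i$ from $\mathbf y$.
>
> Return $\mathbf x$.

**Lemma 2.** *The output $\mathbf x^\circ$ of Algorithm 1 satisfies*
$$4\,\mathbb Ef(\mathbf x^\circ)\ \ge\ f(\mathbf s)+f(\mathbf t)+2\max_{[\mathbf s,\mathbf t]}f .$$

*Proof.* Let $\Phi=f(\mathbf x)+f(\mathbf y)+2\max_{[\mathbf x,\mathbf y]}f$. It starts at the right-hand side and ends, after $\|\mathbf t-\mathbf s\|_1$ steps, at $4f(\mathbf x^\circ)$. It suffices to show that no step decreases $\Phi$ in expectation.

A step chooses between $B^-=[\mathbf x,\mathbf y-\mathbf e_i]$ and its translate $B^+=B^-+\mathbf e_i$. For every $\mathbf z\in B^-$, diminishing returns gives $-\beta\le f(\mathbf z+\mathbf e_i)-f(\mathbf z)\le\alpha$. The maxima $M^\pm$ of $f$ on $B^\pm$ therefore satisfy
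$$-\beta\le M^+-M^-\le\alpha. \tag{1}$$
If $\alpha_+=\beta_+=0$, then (1) forces $\alpha=\beta=0$ and $M^+=M^-$, so $\Phi$ is unchanged.

Otherwise, note that the two boxes cover $[\mathbf x,\mathbf y]$, so the current maximum is the larger of $M^+$ and $M^-$. By (1), its expected decrease is at most
$$\max\{(1-p)\alpha_+,\ p\beta_+\}=\frac{\alpha_+\beta_+}{\alpha_++\beta_+}.$$
Meanwhile $f(\mathbf x)+f(\mathbf y)$ gains $p\alpha+(1-p)\beta$ in expectation. The expected change in $\Phi$ is thus at least
$$\frac{\alpha_+^2+\beta_+^2-2\alpha_+\beta_+}{\alpha_++\beta_+}\ \ge\ 0. \qquad ∎$$

**Remark 1.** Let $w=\mathbf y(i)-\mathbf x(i)$. The proof is unchanged if the step uses $k\mathbf e_i$ in place of $\mathbf e_i$, for any $1\le k\le\lceil w/2\rceil$. The two translates still cover the box, and the pointwise bound is a sum of $k$ diminishing-returns inequalities. Taking $k=\lceil w/2\rceil$ gives the same guarantee in at most $\sum_i\lceil\log_2(\mathbf b(i)+1)\rceil$ steps. This recovers the logarithmic query bound known from [11], [12].

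### B. Lattice-based Iterative Pruning

Let $\mathbf z[i{:}r]$ denote $\mathbf z$ with its $i$-th coordinate replaced by $r$.

> **Algorithm 2.** Start with $[\mathbf g,\mathbf h]=[\mathbf 0,\mathbf b]$. In each round, apply both rules to every $i$, testing against the box at the start of the round.
>
> **(P1)** Raise $\mathbf g(i)$ to the largest $r\in(\mathbf g(i),\mathbf h(i)]$ with $f(\mathbf e_i\mid\mathbf h[i{:}r-1])>0$, if there is one.
>
> **(P2)** Lower $\mathbf h(i)$ to the smallest $r\in[\mathbf g(i),\mathbf h(i))$ with $f(\mathbf e_i\mid\mathbf g[i{:}r])<0$, if there is one.
>
> When a round changes nothing, return the box as $[\mathbf g^\circ,\mathbf h^\circ]$.

The pseudocode in [1] skips (P2) when $f(\mathbf e_i\mid\mathbf g)<0$, although the accompanying text applies it in the first round. We use only that each change passes its test, so our proofs cover either version.

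**Lemma 3.** *Every maximizer $\mathbf x^*$ of $f$ on $[\mathbf 0,\mathbf b]$ stays in the box throughout Algorithm 2.*

*Proof.* Suppose $\mathbf x^*\in[\mathbf g,\mathbf h]$ at the start of a round. If (P1) excludes it, then $\mathbf x^*\preceq\mathbf h[i{:}r-1]$, so $f(\mathbf e_i\mid\mathbf x^*)>0$. If (P2) excludes it, then $\mathbf g[i{:}r]\preceq\mathbf x^*-\mathbf e_i$, so $f(\mathbf e_i\mid\mathbf x^*-\mathbf e_i)<0$. Either way $\mathbf x^*$ has a strictly better feasible neighbor, a contradiction. ∎

In particular, the boxes are nonempty. They only shrink, so the algorithm terminates.

**Theorem 1** ([1, Theorem 5]). *Run Algorithm 1 on $[\mathbf g^\circ,\mathbf h^\circ]$. Its output satisfies*
$$\mathbb Ef(\mathbf x^\circ)\ \ge\ \frac{\mathrm{OPT}}2+\frac{f(\mathbf g^\circ)+f(\mathbf h^\circ)}4 .$$
*In particular, it is a $(1/2)$-approximation whenever $f(\mathbf g^\circ)+f(\mathbf h^\circ)\ge0$.*

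*Proof.* By Lemma 3, the maximum over the pruned box is $\mathrm{OPT}$. Apply Lemma 2. ∎

**Remark 2.** As observed in [1], pruning can only make the hypothesis easier to meet. To see this, move $\mathbf g$ to its new value by unit steps. A step in direction $i$ starts at a point $\preceq\mathbf h[i{:}r-1]$, so it increases $f$ by the test in (P1). Likewise, each downward step of $\mathbf h$ ends at a point $\succeq\mathbf g[i{:}r]$, so it increases $f$ by the test in (P2). Hence $f(\mathbf g^\circ)+f(\mathbf h^\circ)\ge f(\mathbf 0)+f(\mathbf b)$.

## VI. Speedup by Sampling Techniques

We return to CPM-MS. Fix $\varepsilon_1,\varepsilon_2,\varepsilon_3>0$ with $\varepsilon=\varepsilon_2+\varepsilon_3/2<1/2$. Fix also $\delta>1$, since the probability bound $1-1/\delta$ is vacuous otherwise. Put $N=\prod_i(\mathbf b(i)+1)$ and $L=\ln(3\delta N)$, and define
$$\theta_1=\frac{n^2L}{2\varepsilon_1^2},\qquad
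\theta_2=\frac{n(2n+\varepsilon_2^2\ell)L}{\varepsilon_2^2\ell^2},\qquad
\theta_3=\frac{2n^2\ln(3\delta)}{\varepsilon_3^2\ell^2},$$
where $\ell$ is computed below. Sample sizes are rounded up. These are the values in [1], except that [1] prints the square root of our $\theta_1$.

> **Algorithm 3 (DG-IP-RIS).**
>
> 1. Build a pilot estimator $\hat f_0$ from $\theta_1$ RR-sets. Starting at $\mathbf 0$, repeatedly add the feasible unit vector of largest gain in $\hat f_0$, as long as that gain is positive. Call the result $\mathbf x'$, and set $\ell=\hat f_0(\mathbf x')-2\varepsilon_1$.
> 2. Build $\hat f$ from $\theta=\max\{\theta_1,\theta_2,\theta_3\}$ fresh RR-sets.
> 3. Run Algorithm 2 on $\hat f$, obtaining $[\hat{\mathbf g}^\circ,\hat{\mathbf h}^\circ]$.
> 4. Run Algorithm 1 on $\hat f$ and this box, and return its output $\hat{\mathbf x}$.

Call a run *admissible* if $\ell>0$ and $\hat f(\hat{\mathbf g}^\circ)+\hat f(\hat{\mathbf h}^\circ)\ge0$. The first condition is a standing assumption of [1, Sec. VI-B]. The second is the hypothesis of [1, Theorem 6].

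Hoeffding's inequality [13] states that the average of $\theta$ independent $[0,1]$-valued variables differs from its mean by more than $t$ with probability at most $2e^{-2\theta t^2}$.

**Lemma 4.** *Let $\tau>0$ and $\theta\tau^2\ge\frac89n^2L$. Except with probability $1/(3\delta)$, an estimator built from $\theta$ RR-sets is within $\tau$ of $f$ everywhere on $[\mathbf 0,\mathbf b]$.*

*Proof.* Apply Hoeffding's inequality with $t=\tau/n$ at each of the $N$ points. The total failure probability is at most $2N(3\delta N)^{-16/9}\le1/(3\delta)$, since $3^{7/9}>2$. ∎

**Theorem 2** ([1, Theorem 6], corrected).

*(a) With probability at least $1-1/\delta$ over the RR-sets, an admissible run satisfies*
$$\mathbb Ef(\hat{\mathbf x})\ge(1/2-\varepsilon)\,\mathrm{OPT},$$
*where the expectation is over the coins of Step 4.*

*(b) Perform Step 4 independently $K=\lceil\ln(3\delta)/\ln(1+\varepsilon_3)\rceil$ times, and let $\hat{\mathbf x}$ be the output with the largest value of $\hat f$. With probability at least $1-1/\delta$ over all the randomness, an admissible run satisfies*
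$$f(\hat{\mathbf x})\ge(1/2-\varepsilon)\,\mathrm{OPT}.$$

*Proof.* Lemma 4 with $\tau=2\varepsilon_1$ gives $\ell\le f(\mathbf x')\le\mathrm{OPT}$, except with probability $1/(3\delta)$. Condition on a pilot sample with $0<\ell\le\mathrm{OPT}$, and now put $\tau=\frac23\varepsilon_2\ell$. Since $\theta\ge\theta_2\ge2n^2L/(\varepsilon_2\ell)^2$, Lemma 4 gives $|\hat f-f|\le\tau$ everywhere, except with a further probability $1/(3\delta)$.

Fix such a sample, and suppose the run is admissible. Then $\hat M=\max\hat f\ge\mathrm{OPT}-\tau>0$. By Lemma 1 and Theorem 1, one execution of Step 4 has expected $\hat f$-value at least $\hat M/2$. Therefore
$$\mathbb Ef(\hat{\mathbf x})\ge\frac{\mathrm{OPT}-\tau}2-\tau\ge(1/2-\varepsilon_2)\,\mathrm{OPT},$$
which proves (a).

For (b), the shortfall of one execution from $\hat M$ is non-negative and has mean at most $\hat M/2$. By Markov's inequality, it exceeds $(1+\varepsilon_3)\hat M/2$ with probability at most $1/(1+\varepsilon_3)$. So, except with probability $(1+\varepsilon_3)^{-K}\le1/(3\delta)$, the best output satisfies
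$$f(\hat{\mathbf x})\ge\frac{1-\varepsilon_3}2\,(\mathrm{OPT}-\tau)-\tau\ge\Big(\frac12-\frac{\varepsilon_3}2-\varepsilon_2\Big)\mathrm{OPT}.$$
The three failure probabilities sum to at most $1/\delta$. ∎

The proof never uses $\theta_3$, so it can be dropped from the algorithm.

## VII. Examples

Both examples have $\mathbf b=(1,1)$ and a graph without edges.

### A. A Single Run Can Fail

Take one node, with $h_u(\mathbf x)=\min\{1,\mathbf x(1)+\mathbf x(2)\}$ and costs $(3/4,1/4)$. Every sample gives $\hat f=f$, and
$$f(0,0)=f(1,1)=0,\qquad f(1,0)=\tfrac14,\qquad f(0,1)=\tfrac34 .$$
No pruning rule applies, and $\ell=3/4-2\varepsilon_1$. The run is therefore admissible whenever $\varepsilon_1<3/8$.

The first greedy step has $\alpha=1/4$ and $\beta=3/4$. With probability $1/4$ it raises the first coordinate, and the output is then $(1,0)$, of value $\mathrm{OPT}/3$.

Thus the conclusion of Theorem 2(b) is false for a single run whenever $\varepsilon<1/6$ and $\delta>4$. This includes the parameters $\varepsilon=0.15$, $\delta=10$ used in the experiments of [1].

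### B. The Printed Pilot Size Is Too Small

Split $n$ nodes into equal halves $V_1,V_2$. Let $h_u(\mathbf x)=\min\{1,\mathbf x(j)\}$ for $u\in V_j$, and take costs $(n/2-1,\ n/2+1)$. Then $f(\mathbf x)=\mathbf x(1)-\mathbf x(2)$ on the box, and $\mathrm{OPT}=1$. A sample of size $\theta$ gives
$$\hat f=Zf,\qquad Z=1+n\,(S/\theta-1/2),\qquad S\sim\mathrm{Bin}(\theta,1/2).$$
The variable $Z$ has mean $1$ and standard deviation $n/(2\sqrt\theta)$.

Fix the accuracy parameters and let $n\to\infty$. The printed pilot size is $\Theta(n)$, and $\ell=|Z_0|-2\varepsilon_1$, where $Z_0$ is the pilot's value of $Z$. By the central limit theorem, $\ell\ge n^{1/4}$ with probability tending to $1$. In that event the main sample has size between $\Omega(n)$ and $O(n^{3/2})$. Its $Z$ then has standard deviation $\Omega(n^{1/4})$, so $Z<0$ with probability tending to $1/2$.

When both events occur, the run is admissible by Remark 2. Since $\hat f$ is linear, every greedy step is forced, and the output is the maximizer $(0,1)$ of $\hat f$. Its true profit is $-1$. With the printed pilot size, both parts of Theorem 2 therefore fail for every $\delta>2$ and all large $n$.

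## VIII. Conclusion

The guarantee of Guo and Wu follows from two facts: pruning keeps every maximizer, and double greedy chooses between two translates that cover its box. The second fact gives inequality (1), from which the approximation ratio follows by completing a square. One uniform estimate transfers the result to reverse sampling, once the pilot size and the role of the algorithm's coins are corrected.
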